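\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{indentfirst}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.75em}{0.75em}\smallskip}

\newcommand{\R}{\mathcal{R}_{\eta}}
\newcommand{\J}{\mathcal{J}_{\alpha,\eta}^{\delta}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\xd}{x^{\dagger}}
\newcommand{\xa}{x_{\alpha,\eta}^{\delta}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
\Large\bf $\ell_1^2-\eta\ell_2^2$ regularization for nonlinear ill-posed problems with non-sparse solutions: the sharp bound on the nonlinearity
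\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\begin{quote}
{\bf Abstract.} We study the regularization of a nonlinear equation $F(x)=y$ with the penalty $\|\cdot\|_{\ell_1}^2-\eta\|\cdot\|_{\ell_2}^2$, $0<\eta\le1$, when $F'$ is Lipschitz continuous with constant $\gamma$. Li and Ding obtained the rate $\mathcal O(\delta^{1/2})$ for $\eta<1$ from sparsity of the solution $\xd$, a source condition and smallness of $\gamma$. We replace these three hypotheses by one weaker condition $\gamma<\gamma_*$, where $\gamma_*\in[0,\infty]$ depends only on $\xd$, $F'(\xd)$ and $\eta$. Under this condition the error is $\mathcal O(\delta^{1/2})$ in $\ell_2$, and in $\ell_1$ it obeys the stability bound of the linearized equation. The constant $\gamma_*$ is sharp. If the linearized equation is ill-posed and the penalty of $\xd$ is positive, then for every $\gamma>\gamma_*$ there are operators with the same linearization for which convergence is arbitrarily slow under every parameter choice. For injective $F'(\xd)$ and $\eta<1$ they can be taken to be quadratic. We estimate $\gamma_*$ from the decay of $\xd$. For singular values $i^{-\nu}$ and components $\xd_i=i^{-\mu}$, it equals $\infty$, $\sqrt2\,((2\nu+1)/3)^{3/2}$ or $0$ according as $\mu$ is greater than, equal to or less than $\nu+3/2$.
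\end{quote}

\smallskip
{\bf Keywords.} Nonlinear inverse problem, $\ell_1^2-\eta\ell_2^2$ regularization, non-sparse solution, convergence rate, nonlinearity condition, discrepancy principle

\section{Introduction}\label{sec1}

The non-convex penalty $\|\cdot\|_{\ell_1}^2-\eta\|\cdot\|_{\ell_2}^2$ was introduced by Li and Ding \cite{LD25} as a variant of $\|\cdot\|_{\ell_1}-\eta\|\cdot\|_{\ell_2}$ whose concave part is smooth. In \cite{LD26} they applied it to nonlinear problems. Their error estimates require a solution with finitely many nonzero components, and the nonlinearity allowed by their $\mathcal O(\delta^{1/2})$ theorem shrinks to zero as the support grows or as $\eta\to1$. Coefficient sequences of functions, however, usually decay without terminating. In this paper we determine how much nonlinearity the method tolerates at a general solution in $\ell_1$.

Consider the equation
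\begin{equation}\label{eq}
F(x)=y,
\end{equation}
where $Y$ is a real Hilbert space and $F:\ell_2\to Y$ is weakly sequentially closed. The available data $y^\delta$ satisfy $\|y^\delta-y\|_Y\le\delta$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $\ell_1$ and $\ell_2$, $e_i$ for the unit sequences, $I(x)$ for the support of $x$, and $P_G$ for the projection onto the coordinates in $G\subset\mathbb N$. An element is sparse if its support is finite.

\subsection{Related works}

The theory of sparsity regularization goes back to \cite{DDD04}. For linear operators, the rate $\mathcal O(\delta)$ of $\ell_1$ regularization was characterized in \cite{GHS11}. Burger, Flemming and Hofmann \cite{BFH13} obtained rates for non-sparse solutions by balancing the tail of the solution against the norms of source elements. Their hypotheses were weakened in \cite{FHV16}, and Flemming and Gerth \cite{FG18} showed that injectivity and weak$^*$-to-weak continuity suffice. Nonlinear operators and non-sparse solutions were treated by Bo\c t and Hofmann \cite{BH13}, who assume that $\|F'(\xd)(x-\xd)\|_Y$ is controlled by $\|F(x)-y\|_Y$, and by Miller and Hohage \cite{MH21}, who assume a two-sided Lipschitz estimate for $F$ in a weighted norm. A statistical setting is considered in \cite{RBHR26}.

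Lipschitz continuity of $F'$ is usually much easier to verify than such structural conditions. For quadratic penalties it gives the rate $\mathcal O(\delta^{1/2})$ when combined with a source condition and a smallness condition \cite{EKN89}. Lower rates are traditionally derived from structural conditions; see \cite{HS94}.

Ding and Han analyzed the $\ell_1-\eta\ell_2$ penalty for linear \cite{DH19} and nonlinear \cite{DH24} problems with sparse solutions. For the $\ell_1^2-\eta\ell_2^2$ penalty, Yu and Huang \cite{YH26} proved recovery bounds for matrices with a restricted isometry property. The work closest to ours is \cite{LD26}. There $0<\eta<1$, the solution $\xd\ne0$ is sparse, and
\begin{equation}\label{source}
e_i=F'(\xd)^*\omega_i\quad\text{with some }\omega_i\in Y,\qquad i\in I(\xd).
\end{equation}
If $F'$ satisfies a Lipschitz condition at $\xd$ with a constant
\begin{equation}\label{small}
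\gamma<\frac{2(1-\eta)}{c_1-c_2\eta},
\end{equation}
where $c_1-c_2\eta\ge2\|\xd\|_1|I(\xd)|\max_i\|\omega_i\|_Y$, then \cite[Theorems 3.5 and 3.7]{LD26} give the rate $\mathcal O(\delta^{1/2})$ in $\ell_2$. Under a tangential cone condition, \cite[Theorems 3.11 and 3.12]{LD26} give $\mathcal O(\delta)$. No rate is obtained there for $\eta=1$.

\subsection{Contribution and organization}

For $q\ge1$, $\alpha>0$ and $0<\eta\le1$, let $\xa$ denote any minimizer over $\ell_2$ of
\begin{equation}\label{tik}
\J(x)=\frac1q\|F(x)-y^\delta\|_Y^q+\alpha\R(x),\qquad \R(x)=\|x\|_1^2-\eta\|x\|_2^2,
\end{equation}
where $\R=\infty$ outside $\ell_1$. With $A=F'(\xd)$, we introduce
\begin{equation}\label{gstar}
\C=\{h\in\ell_1\mid \R(\xd+h)\le\R(\xd)\},\qquad
\gamma_*=\liminf_{h\in\C\setminus\{0\},\ \|h\|_2\to0}\frac{2\|Ah\|_Y}{\|h\|_2^2}.
\end{equation}
Our main result is that $\gamma_*$ is the correct right-hand side in \eqref{small}.

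For $\gamma<\gamma_*$, Theorem \ref{main} gives the rate $\mathcal O(\delta^{1/2})$ in $\ell_2$ and bounds the $\ell_1$ error by a modulus of continuity of the linearized equation. It uses neither sparsity nor \eqref{source}. It covers $\eta=1$ under a boundedness condition weaker than coercivity of $F$. Morozov's discrepancy principle need not be solvable for a non-convex functional, so we also prove the theorem for a sequential rule, which is shown to terminate.

For $\gamma>\gamma_*$ no rate of any order can be guaranteed. Theorem \ref{sharp} proves this for every non-surjective $A$ and every $\xd$ with $\R(\xd)>0$. Theorem \ref{quad} shows that higher smoothness of $F$ does not help: for injective $A$ and $\eta<1$, quadratic operators already give arbitrarily slow convergence.

The threshold can be estimated. If \eqref{source} holds or $A$ is injective, we obtain the $\ell_1$ rate $\varphi(\delta)$ familiar from linear $\ell_1$ regularization, and $\gamma_*=\infty$ whenever $\varphi(\delta)=o(\delta^{1/2})$. Thus every such rate survives an arbitrarily large Lipschitz constant. In the special case of a sparse solution, \eqref{small} can be deleted and $\mathcal O(\delta^{1/2})$ improves to $\mathcal O(\delta)$. For compact diagonal operators we determine $\gamma_*$ within a factor of four, and for power laws we compute it exactly.

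Section \ref{sec2} treats well-posedness, and Section \ref{sec3} contains the convergence rates. Sharpness is proved in Section \ref{sec4}. Section \ref{sec5} is devoted to diagonal operators.

\section{Well-posedness of the regularization problem}\label{sec2}

A solution of \eqref{eq} is called $\R$-minimizing if no solution has a smaller penalty. Given a solution $\xd\in\ell_1$, we put $a=\|\xd\|_1$, $R^\dagger=\R(\xd)$ and
\[
M_\varepsilon=\{x\in\ell_2\mid \R(x)\le R^\dagger+\varepsilon,\ \|F(x)-y\|_Y\le\varepsilon\}.
\]

\begin{assumption}\label{A1}
The element $\xd\in\ell_1\setminus\{0\}$ is the only $\R$-minimizing solution of \eqref{eq}, and $M_\varepsilon$ is bounded in $\ell_2$ for some $\varepsilon>0$.
\end{assumption}

For $\eta<1$ the boundedness is automatic, because $\R(x)\ge(1-\eta)\|x\|_2^2$. Uniqueness is implicit in \cite{LD26}: it follows by inserting a second minimizing solution into Lemma 3.4 or Lemma 3.10 there.

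\subsection{Existence and convergence}

Part (1) of the next lemma, and the identity behind part (2), appear in \cite{LD25}. Part (3) shows that for $\eta=1$ the Radon--Riesz property fails only at the origin.

\begin{lemma}\label{pen}
Let $0<\eta\le1$.\\
(1) $\R$ is weakly sequentially lower semi-continuous on $\ell_2$.\\
(2) $|\R(x)-\R(z)|\le(\|x\|_1+\|z\|_1)\|x-z\|_1$ for $x,z\in\ell_1$.\\
(3) If $x_n\rightharpoonup x$ in $\ell_2$, $x\in\ell_1\setminus\{0\}$ and $\limsup_n\R(x_n)\le\R(x)$, then $\|x_n-x\|_1\to0$.\\
(4) If $x\in\ell_1$ and $|x_i|=\|x\|_\infty$, then $\|x\|_1\|x-x_ie_i\|_1\le\R(x)$.\\
(5) Let $x\in\ell_1$, let $G\subset I(x)$ have $N\ge1$ elements, and put $g=-\frac1N\sum_{i\in G}\sgn(x_i)e_i$. Then $\|g\|_2=N^{-1/2}$ and
\[
\R(x+tg)\le\R(x)-2t(1-1/N)\|x\|_1+t^2\qquad\text{for }0\le t\le N\min_{i\in G}|x_i|.
\]
\end{lemma}

\begin{proof}
For every $x\in\ell_2$,
\begin{equation}\label{expand}
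\R(x)=(1-\eta)\sum_ix_i^2+\sum_{i\ne j}|x_i||x_j|,
\end{equation}
so (1) follows from Fatou's lemma. For (2), write
\[
\R(x)-\R(z)=\sum_i\big[\|x\|_1+\|z\|_1-\eta(|x_i|+|z_i|)\big](|x_i|-|z_i|)
\]
and note that the square bracket lies between $0$ and $\|x\|_1+\|z\|_1$.

For finite $G$, \eqref{expand} gives $\R(x_n)\ge\R(P_Gx_n)+2\|P_Gx_n\|_1\|x_n-P_Gx_n\|_1$. In the situation of (3) we have $P_Gx_n\to P_Gx$. Hence, if $P_Gx\neq0$,
\[
\limsup_n\|x_n-x\|_1\le\frac{\R(x)-\R(P_Gx)}{2\|P_Gx\|_1}+\|x-P_Gx\|_1 .
\]
The right-hand side tends to zero as $G$ increases to $\mathbb N$.

Part (4) follows from $\|x\|_2^2\le|x_i|\|x\|_1$. In (5), we have $\|x+tg\|_1=\|x\|_1-t$ and $\|x+tg\|_2^2\ge\|x\|_2^2-2t\|x\|_1/N$.
\end{proof}

\begin{theorem}\label{conv}
\textbf{(Existence and convergence)} Let Assumption \ref{A1} hold.\\
(1) $\sup_{x\in M_\varepsilon}\|x-\xd\|_1\to0$ as $\varepsilon\to0$.\\
(2) For every $r>0$ there is $\varepsilon_r>0$ with the following property. If $\alpha\le\varepsilon_r$ and $\delta^q/\alpha\le\varepsilon_r$, then $\J$ has a minimizer, and every minimizer satisfies $\|\xa-\xd\|_1\le r$.
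\end{theorem}

\begin{proof}
Let $x_n\in M_{\varepsilon_n}$ with $\varepsilon_n\to0$. The sequence is bounded. Each weak cluster point solves \eqref{eq} and has penalty at most $R^\dagger$, so it equals $\xd$. Thus $x_n\rightharpoonup\xd$, and Lemma \ref{pen} (3) proves (1).

If $\J(x)\le\J(\xd)$, then $x\in M_\varepsilon$ with
\[
\varepsilon=\max\{\delta^q/(q\alpha),\ \delta+(\delta^q+q\alpha R^\dagger)^{1/q}\}.
\]
This number is small when $\alpha$ and $\delta^q/\alpha$ are small. A minimizing sequence in this level set is then bounded, and so is its image under $F$. Weak closedness of $F$ and lower semi-continuity give a minimizer. The distance bound follows from (1).
\end{proof}

\subsection{The case $\eta=1$}

For $\eta=1$, \cite{LD26} assumes that $F$ is coercive, which excludes all ill-posed linear operators. The boundedness in Assumption \ref{A1} is considerably weaker.

\begin{lemma}\label{eta1}
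Let $\eta=1$. Each of the following conditions implies that $M_\varepsilon$ is bounded for some $\varepsilon>0$.\\
(1) $F$ is uniformly continuous, and $y$ is not the limit of a sequence $F(t_ne_{i_n})$ with $|t_n|\to\infty$.\\
(2) $\xd\neq0$, condition \eqref{source} holds, and $\|F'(\xd)(x-\xd)\|_Y\le\Lambda\|F(x)-y\|_Y$ on some $M_\varepsilon$, with a constant $\Lambda$.
\end{lemma}

\begin{proof}
Otherwise there are $x_n\in M_{1/n}$ with $\|x_n\|_2\to\infty$. By Lemma \ref{pen} (4), $\|x_n-t_ne_{i_n}\|_1\to0$ for suitable $i_n$ and $|t_n|\to\infty$. In case (1) this gives $F(t_ne_{i_n})\to y$, which was excluded. In case (2), $\langle e_i,x_n\rangle\to\xd_i\ne0$ for $i\in I(\xd)$. This is impossible, since $\langle e_i,t_ne_{i_n}\rangle\in\{0,t_n\}$.
\end{proof}

The restriction on $y$ in (1) is necessary for convergence. Indeed, for the data $y^\delta=F(t_ne_{i_n})$, the element $t_ne_{i_n}$ minimizes \eqref{tik} for every $\alpha$.

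\subsection{Sparsity}

The regularized solutions are sparse even if $\xd$ is not. This is proved for $q=2$ in \cite[Section 2.3]{LD26}, where the case $q\ne2$ is left open.

\begin{theorem}
\textbf{(Sparsity)} Let $q\ge1$ and $0<\eta\le1$. If $F$ is Fr\'echet differentiable at a minimizer $x$ of $\J$, then $x$ is sparse.
\end{theorem}

\begin{proof}
Let $x\ne0$ and $\rho=\|F(x)-y^\delta\|_Y$, and take $g$ from Lemma \ref{pen} (5). Divide $\J(x+tg)-\J(x)\ge0$ by $t$ and let $t\downarrow0$. With $0^0=1$, this gives
\[
2\alpha(1-1/N)\|x\|_1\le\rho^{q-1}\|F'(x)\|N^{-1/2}.
\]
Hence the size $N$ of a finite subset of $I(x)$ is bounded.
\end{proof}

\section{Convergence rates of the regularized solutions}\label{sec3}

Put $\Delta(h)=\R(\xd+h)-R^\dagger$, so that $\C=\{\Delta\le0\}$, and let $\Delta_+=\max\{\Delta,0\}$. We have
\begin{equation}\label{D0}
\Delta(h)=\|\xd+h\|_1^2-a^2-2\eta\langle\xd,h\rangle-\eta\|h\|_2^2 .
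\end{equation}
In particular, $\Delta+\eta\|\cdot\|_2^2$ is convex. For $h,k\in\ell_1$ and $0\le t\le1$ we obtain
\begin{align}
\Delta((1-t)h+tk)&\le(1-t)\Delta(h)+t\Delta(k)+t(1-t)\|h-k\|_2^2,\label{D1}\\
\Delta(h)&\ge2a(\|\xd+h\|_1-a)-2|\langle\xd,h\rangle|-\|h\|_2^2.\label{D2}
\end{align}
The letter $C$ denotes constants that do not depend on $\delta$, $y^\delta$ or the choice of minimizers.

\subsection{Convergence rate $\mathcal O(\delta^{1/2})$}

\begin{assumption}\label{A2}
There are a bounded linear operator $A:\ell_2\to Y$ and $\gamma>0$ such that
\begin{equation}\label{taylor}
\|F(\xd+h)-y-Ah\|_Y\le\frac\gamma2\|h\|_2^2
\end{equation}
whenever $\|h\|_1$ is sufficiently small.
\end{assumption}

This holds with $A=F'(\xd)$ if $\|F'(x)-F'(\xd)\|\le\gamma\|x-\xd\|_2$ on an $\ell_1$-ball around $\xd$. By Lemma \ref{pen} (2), it therefore follows from \cite[Assumption 3.1]{LD26}. We define $\gamma_*$ by \eqref{gstar} and measure the local stability of the linearized equation by
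\[
m(t)=\sup\{\|h\|_1\mid h\in\C,\ \|Ah\|_Y\le t,\ \|h\|_2^2\le t\}.
\]
Lemma \ref{pen} (3) gives $m(t)\to0$ as $t\to0$. Since $-s\xd\in\C$ for $0\le s\le1$, we also have $t\le Cm(t)$ for small $t$.

A regularized solution may have a larger penalty than $\xd$. The next lemma extends the information in \eqref{gstar} to such elements.

\begin{lemma}\label{repair}
Let $L_0=2a/R^\dagger$ if $R^\dagger>0$ and $L_0=1/a$ otherwise. Put $L=(\|A\|+1)L_0$.\\
(1) If $\|h\|_1\le a/2$, there is $\tilde h\in\C$ with $\|\tilde h-h\|_1\le L_0\Delta_+(h)$.\\
(2) For every $\gamma'\in(0,\gamma_*)$ there is $r\in(0,a/2]$ such that
\begin{equation}\label{growth}
\frac{\gamma'}2\|h\|_2^2\le\|Ah\|_Y+L\Delta_+(h)\qquad\text{for }\|h\|_1\le r.
\end{equation}
\end{lemma}

\begin{proof}
(1) Let $x=\xd+h$. We may assume $\Delta(h)>0$. If $R^\dagger>0$, define $\tilde h$ by $\xd+\tilde h=(R^\dagger/\R(x))^{1/2}x$. Then $\Delta(\tilde h)=0$ and
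\[
\|\tilde h-h\|_1\le(1-R^\dagger/\R(x))\|x\|_1\le2a\Delta(h)/R^\dagger .
\]
If $R^\dagger=0$, then $\eta=1$ and $\xd=\pm ae_i$ by \eqref{expand}. Take $\xd+\tilde h=x_ie_i$. Since $|x_i|\ge a/2$, \eqref{expand} gives $\Delta(h)\ge a\|\tilde h-h\|_1$.

(2) By (1) and Lemma \ref{pen} (2), $\|\tilde h\|_1\le(1+3aL_0)r$. For small $r$ we thus have $\gamma'\|\tilde h\|_2^2\le2\|A\tilde h\|_Y$ and $\gamma'r\le1$. Using $\|h\|_2^2\le\|\tilde h\|_2^2+2r\|\tilde h-h\|_2$, we get
\[
\frac{\gamma'}2\|h\|_2^2\le\|A\tilde h\|_Y+\|\tilde h-h\|_2\le\|Ah\|_Y+(\|A\|+1)\|\tilde h-h\|_1 ,
\]
which proves \eqref{growth}.
\end{proof}

We consider two parameter choices. Morozov's discrepancy principle asks for $\alpha$ and $\xa$ with
\begin{equation}\label{morozov}
\delta\le\|F(\xa)-y^\delta\|_Y\le\tau\delta .
\end{equation}
The sequential discrepancy principle \cite{AHM14,HM12} fixes $\alpha_0>0$, $0<\theta<1$ and $\tau>1$. For $j=0,1,\dots$ it selects a minimizer $x_j$ for the parameter $\alpha_j=\theta^j\alpha_0$. It returns $\xa=x_{j_*}$, where $j_*$ is the first index with $\|F(x_j)-y^\delta\|_Y\le\tau\delta$.

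\begin{theorem}\label{main}
\textbf{(Discrepancy principles)} Let $0<\eta\le1$ and $q\ge1$, and let Assumptions \ref{A1} and \ref{A2} hold with $\gamma<\gamma_*$. Then, for all sufficiently small $\delta$,
\begin{equation}\label{rates}
\|\xa-\xd\|_2\le C\delta^{1/2},\qquad\|\xa-\xd\|_1\le C\,m(C\delta)
\end{equation}
in each of the following cases.\\
(1) $\xa$ satisfies \eqref{morozov} with a fixed $\tau\ge1$.\\
(2) $\xa$ is given by the sequential discrepancy principle, where
\begin{equation}\label{tau}
\gamma+\frac{\gamma+4L}{\theta(\tau^q-1)}<\gamma_*
\end{equation}
and $\alpha_0$ is fixed and sufficiently small. In this case the required minimizers exist and $j_*$ is finite.
\end{theorem}

Condition \eqref{tau} holds for all large $\tau$, and for every $\tau>1$ if $\gamma_*=\infty$.

\smallskip
\begin{proof}
Fix $\gamma'\in(\gamma,\gamma_*)$. In case (2), take $\gamma'$ larger than the left-hand side of \eqref{tau}. Choose $r\le a/2$ such that \eqref{taylor} and \eqref{growth} hold for $\|h\|_1\le r$. Together they give
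\begin{equation}\label{cone}
\|h\|_2^2\le\frac{2\|F(\xd+h)-y\|_Y}{\gamma'-\gamma},\qquad
\|Ah\|_Y\le\frac{\gamma'\|F(\xd+h)-y\|_Y}{\gamma'-\gamma}
\end{equation}
for $h\in\C$ with $\|h\|_1\le r$.

In case (1), the inequality $\J(\xa)\le\J(\xd)$ shows that $\xa-\xd\in\C$. Hence $\xa\in M_{(\tau+1)\delta}$, and \eqref{rates} follows from Theorem \ref{conv} (1) and \eqref{cone}. We prove case (2) in three steps. Put
\[
h_j=x_j-\xd,\qquad\rho_j=\|F(x_j)-y^\delta\|_Y,\qquad\bar\lambda=\frac1{\theta(\tau^q-1)}.
\]

\emph{Step 1: the rule is well defined.} Let $\alpha_0\le\varepsilon_r$. For small $\delta$, Theorem \ref{conv} (2) shows that $x_0$ exists and $\|h_0\|_1\le r$. Suppose that $x_j$ exists and $\rho_j>\tau\delta$. Comparison with $\xd$ gives
\begin{equation}\label{reject}
(1-\tau^{-q})\rho_j^q\le\rho_j^q-\delta^q\le-q\alpha_j\Delta(h_j)\le q\alpha_jR^\dagger .
\end{equation}
Thus $h_j\in\C$, $x_j\in M_{2\rho_j}$, and
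\begin{equation}\label{lambda}
\frac{\delta^q}{q\alpha_{j+1}}\le-\lambda_j\Delta(h_j),\qquad\text{where }\lambda_j=\frac{(\delta/\rho_j)^q}{\theta(1-\tau^{-q})}\le\bar\lambda .
\end{equation}
By \eqref{reject}, Theorem \ref{conv} (1) and Lemma \ref{pen} (2), the quantities $\rho_j$, $\|h_j\|_1$ and $|\Delta(h_j)|$ tend to zero with $\alpha_0$, uniformly in $j$ and in the data. For small $\alpha_0$, \eqref{lambda} therefore gives $\delta^q/\alpha_{j+1}\le\varepsilon_r$. So $x_{j+1}$ exists and $\|h_{j+1}\|_1\le r$. Since $\alpha_j\to0$, \eqref{reject} also shows that $j_*$ is finite.

\emph{Step 2: the estimate in $\ell_2$.} Let $h=h_{j_*}$. If $j_*\ge1$, put $k=h_{j_*-1}$ and $\lambda=\lambda_{j_*-1}$. If $j_*=0$, put $k=0$ and $\lambda=0$. We claim that
\begin{equation}\label{pair}
\Delta(h)+\lambda\Delta(k)\le C\delta,\qquad\Delta(k)\le0,\qquad\lambda\|Ak\|_Y+\lambda\|k\|_2^2\le C\delta .
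\end{equation}
We have $\Delta(h)\le\delta^q/(q\alpha_{j_*})$, which settles the case $j_*=0$. For $j_*\ge1$, the first two inequalities follow from this bound, \eqref{reject} and \eqref{lambda}. The third follows from \eqref{cone}, because $\|F(\xd+k)-y\|_Y\le2\rho_{j_*-1}$ and $\lambda\rho_{j_*-1}\le C\delta$.

We now use the last rejected solution to offset the excess penalty of the accepted one. Let $\bar h=(h+\lambda k)/(1+\lambda)$, so that $\|\bar h\|_1\le r$. By \eqref{D1} and \eqref{pair},
\begin{equation}\label{mix1}
(1+\lambda)^2\Delta_+(\bar h)\le\lambda\|h-k\|_2^2+C\delta\le2\lambda\|h\|_2^2+C\delta .
\end{equation}
By \eqref{taylor}, $\|Ah\|_Y\le(\tau+1)\delta+\frac\gamma2\|h\|_2^2$. Hence
\begin{equation}\label{mix2}
(1+\lambda)^2\|A\bar h\|_Y\le(1+\lambda)\frac\gamma2\|h\|_2^2+C\delta .
\end{equation}
Inserting both bounds into \eqref{growth} for $\bar h$ yields
\[
\gamma'\|h+\lambda k\|_2^2\le\big(\gamma+\bar\lambda(\gamma+4L)\big)\|h\|_2^2+C\delta .
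\]
The coefficient on the right is smaller than $\gamma'$, and $\|\lambda k\|_2\le C\delta^{1/2}$ by \eqref{pair}. Taking square roots and using the triangle inequality, we obtain $\|h\|_2\le C\delta^{1/2}$.

\emph{Step 3: the estimate in $\ell_1$.} Let $\bar k=\lambda k/(1+\lambda)$. Both $z=\bar h$ and $z=\bar k$ satisfy
\[
\Delta_+(z)+\|Az\|_Y+\|z\|_2^2\le C\delta .
\]
For $\bar h$ this follows from \eqref{mix1}, \eqref{mix2} and Step 2. For $\bar k$ it follows from \eqref{pair} and from \eqref{D1} applied to $0$ and $k$. Lemma \ref{repair} (1) now gives $\|z\|_1\le m(C\delta)+C\delta\le Cm(C\delta)$. Since $h=(1+\lambda)(\bar h-\bar k)$, the proof is complete.
\end{proof}

\subsection{Convergence rate $\mathcal O(\varphi(\delta))$}

We next estimate $m$ and $\gamma_*$ in terms of the decay of $\xd$.

\begin{assumption}\label{A3}
Every $h\in\ell_1$ with $Ah=0$ vanishes on $I(\xd)$.
\end{assumption}

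This holds if $A$ is injective. It also holds under \eqref{source}, whether or not $I(\xd)$ is finite. For finite $G\subset I(\xd)$, let $\sigma(G)=\|\xd-P_G\xd\|_1$, and let $\beta(G)\ge0$ be the least constant such that
\begin{equation}\label{beta}
\|P_Gh\|_1\le\beta(G)\|Ah\|_Y+\tfrac16\|h\|_1\qquad\text{for all }h\in\ell_1 .
\end{equation}
Under \eqref{source} we have $\beta(G)\le\sum_{i\in G}\|\omega_i\|_Y$. Define
\[
\varphi(t)=\inf_G\{\sigma(G)+\beta(G)t\},\qquad\gamma_\varphi=\frac1{72}\liminf_{t\downarrow0}\frac t{\varphi(t)^2}.
\]
Rate functions of this form, and the splitting used in the next proof, come from \cite{BFH13,FHV16}. The observation that injectivity can replace \eqref{source} is due to \cite{FG18}.

\begin{lemma}\label{explicit}
Let Assumption \ref{A3} hold. Then every $\beta(G)$ is finite. The function $\varphi$ is concave, nondecreasing and positive on $(0,\infty)$, and $\varphi(0)=\varphi(0+)=0$. For $h\in\ell_1$ with $\|h\|_2\le a/2$,
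\begin{equation}\label{vsc}
\|h\|_1\le\frac2a\Delta(h)+12\varphi(\|Ah\|_Y).
\end{equation}
Consequently $m(t)\le12\varphi(t)$ for $t\le a^2/4$, and $\gamma_*\ge\gamma_\varphi$.
\end{lemma}

\begin{proof}
If $\beta(G)=\infty$, there are $h_n$ with $\|h_n\|_1=1$ and $\|P_Gh_n\|_1>n\|Ah_n\|_Y+\frac16$. A weak cluster point $h$ in $\ell_2$ belongs to $\ell_1$ and satisfies $Ah=0$ and $P_Gh\ne0$, a contradiction. The function $\varphi$ is an infimum of nondecreasing affine functions, and $\inf_G\sigma(G)=0$. It is positive on $(0,\infty)$ because $\sigma(\emptyset)=a$, while $h=e_i$ in \eqref{beta} gives $\beta(G)\ge5/(6\|A\|)$ for $G\neq\emptyset$.

For $\|h\|_2\le a/2$ we have $\|h\|_2^2\le\frac a2\|h\|_1$ and
\begin{align*}
\|\xd+h\|_1-a&\ge\|h\|_1-2\|P_Gh\|_1-2\sigma(G),\\
|\langle\xd,h\rangle|&\le a\|P_Gh\|_1+\tfrac a2\sigma(G).
\end{align*}
With \eqref{D2} and \eqref{beta}, these give
\[
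\frac{\Delta(h)}a\ge\frac32\|h\|_1-6\|P_Gh\|_1-5\sigma(G)\ge\frac12\|h\|_1-6\big(\sigma(G)+\beta(G)\|Ah\|_Y\big).
\]
Optimizing over $G$ proves \eqref{vsc}. For $h\in\C$ it gives $\|h\|_2\le\|h\|_1\le12\varphi(\|Ah\|_Y)$, and the last two assertions follow.
\end{proof}

\begin{theorem}\label{phi}
\textbf{(Explicit rates)} Let $0<\eta\le1$ and $q\ge1$, and let Assumptions \ref{A1} and \ref{A3} hold. Then $\|\xa-\xd\|_1=\mathcal O(\varphi(\delta))$ as $\delta\to0$ in each of the following cases.\\
(1) Assumption \ref{A2} holds with $\gamma<\gamma_*$, and $\alpha$ is chosen as in Theorem \ref{main}.\\
(2) Assumption \ref{A2} holds with $\gamma<\gamma_\varphi$, and $\alpha=c\,\delta^q/\varphi(\delta)$. Here $c>0$ is arbitrary if $q>1$ and sufficiently small if $q=1$.\\
(3) $\|Ah\|_Y\le\Lambda\|F(\xd+h)-y\|_Y$ for some $\Lambda\ge1$ and all small $\|h\|_1$, and $\alpha$ is chosen as in (2).
\end{theorem}

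\begin{proof}
By concavity, $\varphi$ is subadditive and $\varphi(st)\le s\varphi(t)$ for $s\ge1$. Case (1) thus follows from Theorem \ref{main} and Lemma \ref{explicit}.

In case (2) there is $\vartheta<1$ with $12\varphi(\gamma s^2/2)\le\vartheta s$ for small $s$. By \eqref{taylor},
\[
12\varphi(\|Ah\|_Y)\le12\varphi(\|F(\xd+h)-y\|_Y)+\vartheta\|h\|_1
\]
for small $\|h\|_1$. In both cases (2) and (3), \eqref{vsc} therefore gives $b_1,b_2,r>0$ with
\[
b_1\|h\|_1\le\Delta(h)+b_2\varphi(\|F(\xd+h)-y\|_Y)\qquad\text{for }\|h\|_1\le r.
\]
The rest is the usual argument for variational inequalities, cf.\ \cite{HM12}. We have $\delta^q/\alpha\to0$, and $\delta/\varphi(\delta)$ is bounded near zero. So Theorem \ref{conv} (2) applies for small $\delta$, provided that $c$ is small when $q=1$. Put $h=\xa-\xd$ and $s=\|F(\xa)-y^\delta\|_Y/\delta$. Comparison with $\xd$ gives $\Delta(h)\le\varphi(\delta)(1-s^q)/(qc)$. Hence
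\[
b_1\|h\|_1\le\Big(\frac{1-s^q}{qc}+b_2(1+s)\Big)\varphi(\delta).
\]
The bracket is bounded above on $s\ge0$ if $q>1$, or if $q=1$ and $cb_2\le1$.
\end{proof}

\begin{remark}
If $\varphi(t)=o(t^{1/2})$, then $\gamma_*=\gamma_\varphi=\infty$, so the Lipschitz constant is unrestricted. For a sparse solution, $\varphi(t)\le\beta(I(\xd))t$. The setting of \cite[Theorems 3.5 and 3.7]{LD26} therefore yields $\mathcal O(\delta)$ in $\ell_1$, and \eqref{small} is not needed once $\xd$ is the unique minimizing solution. Case (3) extends the rate of \cite[Theorem 3.11]{LD26} to non-sparse solutions and to $\eta=1$.
\end{remark}

\section{Sharpness of the bound on the nonlinearity}\label{sec4}

In this section we prescribe a bounded linear operator $A:\ell_2\to Y$ and $\xd\in\ell_1$ with $R^\dagger>0$. We put $y=A\xd$ and assume $\gamma_*<\infty$. Let $\Theta:(0,\infty)\to(0,\infty)$ be any nondecreasing function with $\Theta(0+)=0$.

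\begin{definition}
An operator $F$ with $F(\xd)=y$ is called $\Theta$-slow if, for every sufficiently small $\delta>0$, there are data with $\|y^\delta-y\|_Y\le\delta$ such that
\[
\|\xa-\xd\|_2>\Theta(\delta)
\]
for all $q\ge1$, all $\alpha>0$ and all minimizers $\xa$.
\end{definition}

By \eqref{gstar}, there are $h_n\in\ell_1\setminus\{0\}$ with
\begin{equation}\label{seq}
\|h_n\|_2\to0,\qquad\Delta(h_n)<0,\qquad\frac{2\|Ah_n\|_Y}{\|h_n\|_2^2}\to\gamma_* .
\end{equation}
To make the middle inequality strict, multiply $\xd+h_n$ by a factor sufficiently close to, and smaller than, one. We shall bend $A$ so that the points $\xd+h_n$ almost solve \eqref{eq}.

\begin{lemma}\label{slow}
For every sequence satisfying \eqref{seq} there are $\delta_n>0$ such that $F$ is $\Theta$-slow whenever $F(\xd)=y$ and $\|F(\xd+h_n)-y\|_Y\le\delta_n$ for all $n$.
\end{lemma}

\begin{proof}
By lower semi-continuity, $d_n=\inf\{\|h\|_2\mid\Delta(h)\le\Delta(h_n)\}$ is positive. Choose $\delta_n$ strictly decreasing to zero with $\Theta(\delta_n)<d_{n+1}$. For $\delta_{n+1}\le\delta<\delta_n$, take $y^\delta=F(\xd+h_{n+1})$. Comparison with $\xd+h_{n+1}$ gives $\R(\xa)\le\R(\xd+h_{n+1})$. Hence $\|\xa-\xd\|_2\ge d_{n+1}>\Theta(\delta)$.
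\end{proof}

\subsection{Operators with a Lipschitz derivative}

\begin{theorem}\label{sharp}
\textbf{(Sharpness)} Let $0<\eta\le1$, $\ran A\ne Y$ and $\gamma>\gamma_*$. There is a weakly sequentially continuous, Fr\'echet differentiable operator $F:\ell_2\to Y$ with the following properties.\\
(1) $F'(\xd)=A$, and $\|F'(x)-F'(z)\|\le\gamma\|x-z\|_2$ for all $x,z\in\ell_2$.\\
(2) $\xd$ is the only solution of $F(x)=y$.\\
(3) $F$ is $\Theta$-slow.\\
Moreover, $\sup_x\|F(x)-Ax\|_Y$ can be made arbitrarily small.
\end{theorem}

\begin{proof}
Fix $\gamma_*<\gamma_1<\gamma_2<\gamma$. After discarding finitely many terms of \eqref{seq}, choose integers $N_1<N_2<\cdots$ such that $Q_n=P_{\{1,\dots,N_n\}}$ and $r_n=\|Q_nh_n\|_2$ satisfy $2\|Ah_n\|_Y<\gamma_1r_n^2$. Put
\[
u_n=Q_nh_n/r_n,\qquad v_n=Ah_n/r_n^2 .
\]
Let $\zeta:\mathbb R\to[0,1]$ be smooth, with support in $(-1,1)$ and $\zeta(0)=1$. For $0<\epsilon<1$ define
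\[
b_n(h)=\zeta\Big(\epsilon\log\frac{\|Q_nh\|_2}{r_n}\Big)\langle h,u_n\rangle^2,
\]
with $b_n(h)=0$ if $Q_nh=0$. This function is smooth and depends on finitely many coordinates. The first and second derivatives of the cutoff factor have norms at most $K\epsilon\|Q_nh\|_2^{-1}$ and $K\epsilon\|Q_nh\|_2^{-2}$, where $K$ depends only on $\zeta$. Since $|\langle h,u_n\rangle|\le\|Q_nh\|_2$, the product rule gives $\|b_n''\|\le2+5K\epsilon$. Fix $\epsilon$ with $(2+5K\epsilon)\gamma_1\le2\gamma_2$.

The support of $b_n$ lies in
\[
S_n=\{h\mid e^{-1/\epsilon}r_n\le\|Q_nh\|_2\le e^{1/\epsilon}r_n\}.
\]
Let $T$ be the compact injective operator on $\ell_2$ with $Te_i=e_i/i$. Pass to a subsequence for which $r_{n+1}<e^{-2/\epsilon}r_n$ and $\|Th_n\|_2$ is decreasing. Because $\|Q_nh\|_2$ is nondecreasing in $n$, the sets $S_n$ are pairwise disjoint.

Put $B(h)=\sum_nb_n(h)v_n$. By disjointness, the second derivative of each partial sum has norm at most $\gamma_2$. We also have $|b_n|\le Cr_n^2$ and $\|b_n'\|\le Cr_n$, so the series and its derivative converge uniformly. Thus $B$ is weakly sequentially continuous, $B'$ is $\gamma_2$-Lipschitz, $B(0)=0$ and $B'(0)=0$. At most one term is nonzero at each point, and $h_n\in S_n$. Therefore
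\[
B(h)\in\ran A\quad\text{for all }h,\qquad B(h_n)=Ah_n .
\]

It remains to remove the unwanted solutions. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$. Put
\[
\psi(h)=\sum_kc_k\,\chi\big(\|Th\|_2^2/\|Th_k\|_2^2\big).
\]
Each summand is weakly sequentially continuous, vanishes near zero, and has bounded first and second derivatives. Take $\delta_n$ from Lemma \ref{slow}. Choose $c_k>0$ so small that the series converges uniformly with two derivatives, $\|\psi''\|\le\gamma-\gamma_2$, and $\sum_{k>n}c_k\le\delta_n$ for all $n$. Then $\psi$ vanishes exactly at zero, $\psi'(0)=0$ and $\psi(h_n)\le\delta_n$.

With a unit vector $w\notin\ran A$, define
\[
F(\xd+h)=y+Ah-B(h)+\psi(h)w .
\]
Property (1) holds by construction. If $F(\xd+h)=y$, then $\psi(h)w\in\ran A$, so $h=0$. This proves (2). Since $F(\xd+h_n)=y+\psi(h_n)w$, Lemma \ref{slow} gives (3). The last assertion follows by making $r_1$ and $\sum_kc_k$ small.
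\end{proof}

\begin{remark}
For $\eta<1$ this operator satisfies Assumption \ref{A1}. By the last assertion, the same can be arranged for $\eta=1$ if the set $M_\varepsilon$ formed with $A$ in place of $F$ is bounded for some $\varepsilon$. By Theorem \ref{conv} the method then converges, but more slowly than $\Theta$.
\end{remark}

\subsection{Quadratic operators}

For injective $A$ the cutoff functions can be avoided. The main difficulty is then weak continuity. We obtain it from the extremality of the sequence \eqref{seq}.

\begin{lemma}\label{weak}
Let $A$ be injective and let $h_n$ satisfy \eqref{seq}. Put $r_n=\|h_n\|_2$, $u_n=h_n/r_n$ and $v_n=Ah_n/r_n^2$. Then $u_n\rightharpoonup0$ and $v_n\rightharpoonup0$. Moreover,
\[
Z=\ran A+\Big\{\sum_n\xi_nv_n\ \Big|\ \xi\in\ell_1\Big\}
\]
is a proper subspace of $Y$.
\end{lemma}

\begin{proof}
We have $Au_n=r_nv_n\to0$. Injectivity implies that $u_n\rightharpoonup0$ and that $\ran A$ is not closed. Also, $\xd$ is not sparse, since otherwise Lemma \ref{explicit} would give $\gamma_*=\infty$.

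Suppose that $v_n\rightharpoonup v$ along a subsequence, and let $\epsilon>0$. Since $v\in\overline{\ran A}$, there is a sparse $k$ with $\|v-Ak\|_Y\le\epsilon$. Take $g$ from Lemma \ref{pen} (5) for $x=\xd$, with $N\ge2$ so large that $3\|k\|_1\|Ag\|_Y\le\epsilon$. Put
\[
h_n'=h_n-r_n^2k+3\|k\|_1r_n^2g .
\]
By Lemma \ref{pen} (3), $\|h_n\|_1\to0$. In particular, for large $n$ the element $\xd+h_n-r_n^2k$ has the same signs as $\xd$ on the support of $g$. Parts (2) and (5) of that lemma give
\[
\Delta(h_n')\le\Delta(h_n)+(2a-3a+o(1))\|k\|_1r_n^2\le0
\]
for large $n$. Since $\|h_n'\|_2/r_n\to1$, the definition of $\gamma_*$ yields
\[
\frac{\gamma_*}2\le\liminf_n\frac{\|Ah_n'\|_Y}{r_n^2}\le\lim_n\|v_n-v\|_Y+2\epsilon=\Big(\frac{\gamma_*^2}4-\|v\|_Y^2\Big)^{1/2}+2\epsilon .
\]
Letting $\epsilon\to0$ gives $v=0$. Hence $v_n\rightharpoonup0$.

If $Z=Y$, the open mapping theorem gives $c>0$ with
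\begin{equation}\label{open}
c\|z\|_Y\le\|A^*z\|_2+\sup_n|\langle v_n,z\rangle|\qquad\text{for all }z\in Y.
\end{equation}
As $\ran A$ is not closed, the spectral theorem for $AA^*$ provides an orthonormal sequence $z_j$ with $\|A^*z_j\|_2\le2^{-j}$. The numbers $\langle v_n,z_j\rangle$ tend to zero in each index when the other is fixed. Passing to a subsequence of $z_j$, we find inductively $0=n_0<n_1<\cdots$ such that $|\langle v_n,z_j\rangle|\le2^{-j}$ unless $n_{j-1}<n\le n_j$. For $z=z_1+\dots+z_J$, the right-hand side of \eqref{open} is at most $2+\sup_n\|v_n\|_Y$. The left-hand side equals $c\sqrt J$, a contradiction for large $J$.
\end{proof}

\begin{theorem}\label{quad}
\textbf{(Quadratic operators)} Let $0<\eta<1$, let $A$ be injective and let $\gamma>\gamma_*$. There is a weakly sequentially continuous polynomial $F:\ell_2\to Y$ of degree two with the properties (1)--(3) of Theorem \ref{sharp}.
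\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{weak}. Choose a unit vector $w\notin Z$ and $0<\epsilon<1$ with $(\gamma_*+4\epsilon)/(1-\epsilon)\le\gamma$. Pass to a subsequence for which
\[
\|v_n\|_Y\le\gamma_*/2+\epsilon,\qquad\sum_{j\ne n}|\langle u_j,u_n\rangle|\le\epsilon,
\]
the sum being taken over all pairs. The operator $U\xi=\sum_n\xi_nu_n$ on $\ell_2$ satisfies $\|U^*U-\mathrm{Id}\|\le\epsilon$. Thus $W=(U^*U)^{-1}U^*$ satisfies $Wu_n=e_n$ and $\|W\|^2\le1/(1-\epsilon)$.

Take $\delta_n$ from Lemma \ref{slow}. Choose $c_n\in(0,\epsilon]$ with $c_n\to0$ and $c_nr_n^2\le\delta_n$, and define
\[
F(\xd+h)=y+Ah-\sum_n(Wh)_n^2\,(v_n-c_nw).
\]
Then $F'(\xd)=A$. By the Cauchy--Schwarz inequality, the Lipschitz constant of $F'$ is at most $2\|W\|^2\sup_n\|v_n-c_nw\|_Y\le\gamma$. For each $z\in Y$ we have $\langle v_n-c_nw,z\rangle\to0$. The quadratic part of $\langle F(\xd+h),z\rangle$ is therefore given by a compact operator, and $F$ is weakly sequentially continuous.

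If $F(\xd+h)=y$, then $\big(\sum_nc_n(Wh)_n^2\big)w\in Z$. This forces $Wh=0$, then $Ah=0$, and so $h=0$. Finally $F(\xd+h_n)=y+c_nr_n^2w$, and Lemma \ref{slow} applies.
\end{proof}

\section{Diagonal operators}\label{sec5}

Let $Ae_i=s_if_i$, where the $f_i$ are orthonormal in $Y$, $s_i>0$ and $s_i\to0$. Changing the signs of coordinates, we may assume $\xd_i\ge0$ for all $i$. For $p=1,2$ put
\[
\Phi_p(t)=\max\{\|u\|_p\mid0\le u_i\le\xd_i\text{ for all }i,\ \|Au\|_Y\le t\}.
\]
The maximum is taken over a compact subset of $\ell_1$. We have $\Phi_2\le\Phi_1$, and $\Phi_1(0+)=0$ by dominated convergence.

\begin{lemma}\label{diag}
For $0<\eta\le1$ and every such $\xd\in\ell_1\setminus\{0\}$,
\[
\liminf_{t\downarrow0}\frac{2t}{(\Phi_1(t)+\Phi_2(t))^2}\le\gamma_*\le\liminf_{t\downarrow0}\frac{2t}{\Phi_1(t)^2}.
\]
In particular, $\gamma_*=\infty$ if and only if $\Phi_1(t)=o(t^{1/2})$.
\end{lemma}

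\begin{proof}
For the lower bound, assume $\gamma_*<\infty$ and let $h$ run through a sequence that realizes \eqref{gstar}. Put $t=\|Ah\|_Y$. As in Lemma \ref{weak}, $h/\|h\|_2\rightharpoonup0$, so $\langle\xd,h\rangle=o(\|h\|_2)$. Let $u_i=\min\{\xd_i,\max\{-h_i,0\}\}$ and $z=h+u$. Then $\|Au\|_Y\le t$ and $|\xd_i+h_i|=\xd_i-u_i+|z_i|$. From $\Delta(h)\le0$ and \eqref{D2} we get $\|z\|_1\le\|u\|_1+o(\|h\|_2)$. Hence
\[
\|h\|_2\le\|u\|_2+\|z\|_1\le\Phi_2(t)+\Phi_1(t)+o(\|h\|_2),
\]
which proves the lower bound.

For the upper bound, assume that the right-hand side is finite and let $t\to0$ along a sequence that realizes it. Then $t=o(\Phi_1(t))$. Let $u$ be a maximizer for $\Phi_1(t)$. For every $n$,
\[
0\le\langle\xd,u\rangle\le t\sum_{i\le n}\xd_i/s_i+\Phi_1(t)\sup_{i>n}\xd_i,
\]
so $\langle\xd,u\rangle=o(\Phi_1(t))$. Fix $0<\epsilon<1$, choose $j$ with $s_j+\xd_j\le t$, and put
\[
h=-u+(1-\epsilon)\Phi_1(t)e_j .
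\]
Then $\|\xd+h\|_1=a-\epsilon\Phi_1(t)$, $\langle\xd,h\rangle=o(\Phi_1(t))$ and $\|h\|_2\le2\Phi_1(t)$. By \eqref{D0}, $h\in\C$ for small $t$. Furthermore, $\|Ah\|_Y\le(1+\Phi_1(t))t$ and $\|h\|_2\ge h_j\ge(1-\epsilon)\Phi_1(t)-t$. We insert these bounds into \eqref{gstar} and let $\epsilon\to0$.
\end{proof}

The second half of the proof exhibits the obstruction. Many small components of $\xd$ are removed, and their mass is placed in one distant coordinate. The operator $A$ hardly sees this coordinate, but a quadratic term can.

\begin{theorem}\label{power}
\textbf{(Power laws)} Let $s_i=i^{-\nu}$ and $\xd_i=i^{-\mu}$ with $\nu>0$ and $\mu>1$. Put $\kappa=(\mu-1)/(\mu+\nu-\frac12)$. For every $0<\eta\le1$,
\[
\gamma_*=\begin{cases}\infty,&\mu>\nu+\frac32,\\[2pt]
\sqrt2\,\big(\frac{2\nu+1}3\big)^{3/2},&\mu=\nu+\frac32,\\[2pt]
0,&\mu<\nu+\frac32.\end{cases}
\]
If Assumptions \ref{A1} and \ref{A2} hold with $\gamma<\gamma_*$, the parameter choices of Theorem \ref{main} give $\|\xa-\xd\|_1=\mathcal O(\delta^\kappa)$. This order is optimal: there is $c>0$ such that, for all small $\delta$ and suitable data $y^\delta$, every minimizer for every $\alpha>0$ satisfies $\|\xa-\xd\|_1\ge c\delta^\kappa$.
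\end{theorem}

\begin{proof}
The sequence $u^{(n)}_i=\min\{i^{-\mu},n^{-\mu-2\nu}i^{2\nu}\}$ maximizes $\|u\|_1-\frac12n^{\mu+2\nu}\|Au\|_Y^2$ subject to $0\le u_i\le\xd_i$. Hence $\Phi_1(t_n)=\|u^{(n)}\|_1$ for $t_n=\|Au^{(n)}\|_Y$. Splitting the sums at $i=n$ gives $\Phi_1(t_n)\sim K_1n^{1-\mu}$ and $t_n\sim K_2n^{1/2-\mu-\nu}$, where $\sim$ means that the quotient tends to one and
\[
K_1=\frac1{2\nu+1}+\frac1{\mu-1},\qquad K_2^2=\frac1{2\nu+1}+\frac1{2\mu+2\nu-1}.
\]
Moreover, $\Phi_2(t_n)^2\le n^{2\nu}t_n^2+\sum_{i>n}i^{-2\mu}=\mathcal O(n^{1-2\mu})$. Since the $\Phi_p$ are monotone and $t_{n+1}/t_n\to1$,
\[
\Phi_1(t)\sim K_1(t/K_2)^\kappa,\qquad\Phi_2(t)=o(\Phi_1(t)).
\]
Lemma \ref{diag} now gives $\gamma_*=\lim_{t\downarrow0}2t/\Phi_1(t)^2$. The numbers $\kappa-\frac12$ and $\mu-\nu-\frac32$ have the same sign. When both vanish, $K_1=3/(2\nu+1)$ and $K_2^2=K_1/2$, so $\gamma_*=2K_2/K_1^2=\sqrt2K_1^{-3/2}$.

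For $G=\{1,\dots,n\}$ we have $\sigma(G)\le n^{1-\mu}/(\mu-1)$, and the Cauchy--Schwarz inequality gives $\beta(G)\le n^{\nu+1/2}$. Thus $\varphi(t)=\mathcal O(t^\kappa)$, and Theorem \ref{phi} (1) gives the upper bound on the error.

For the lower bound, note that $\gamma_*>0$ forces $\kappa\ge\frac12$. Let $u$ be a maximizer for $\Phi_1(\delta/2)$ and put $y^\delta=F(\xd-u)$. By \eqref{taylor}, $\|y^\delta-y\|_Y\le\delta/2+o(\delta^{2\kappa})\le\delta$ for small $\delta$. For any minimizer, comparison with $\xd-u$ and \eqref{D0} show that $h=\xa-\xd$ satisfies
\[
\Delta(h)\le\Delta(-u)=-(2a+o(1))\Phi_1(\delta/2).
\]
The claim follows from $|\Delta(h)|\le(2a+\|h\|_1)\|h\|_1$.
\end{proof}

\begin{example}
\textbf{(Failure of the tangential cone condition)} In the setting of Theorem \ref{power}, let
\[
F(\xd+h)=y+\sum_i(s_ih_i-h_i^2)f_i .
\]
This operator is weakly sequentially continuous and satisfies Assumption \ref{A2} with $\gamma=2$. The solutions of \eqref{eq} have $h_i\in\{0,s_i\}$, so $\xd$ is the unique minimizing solution by \eqref{expand}. The components of the elements of $M_\varepsilon$ are uniformly bounded, so $M_\varepsilon$ is bounded by Lemma \ref{pen} (4). For $\mu>\nu+\frac32$ the exact order of convergence is therefore $\delta^\kappa$. On the other hand, the solutions $\xd+s_je_j$ converge to $\xd$, and $Ae_j\ne0$. Hence no tangential cone condition and no stability estimate for $F$ holds on any neighborhood of $\xd$.
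\end{example}

\section{Conclusion}

For $\ell_1^2-\eta\ell_2^2$ regularization with a Lipschitz continuous derivative, the number $\gamma_*$ separates two regimes. Below it, the method converges at least like $\delta^{1/2}$ and inherits the stability bound of the linearized equation, for sparse and non-sparse solutions alike. Above it, an ill-posed linearization at a solution with positive penalty admits arbitrarily slow convergence. The estimates concern global minimizers and sufficiently small noise levels. We have not decided the borderline case $\gamma=\gamma_*$.

\begin{thebibliography}{99}

\bibitem{AHM14} S. W. Anzengruber, B. Hofmann and P. Math\'e, Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces, Appl. Anal. 93 (2014), 1382--1400.

\bibitem{BH13} R. I. Bo\c t and B. Hofmann, The impact of a curious type of smoothness conditions on convergence rates in $\ell^1$-regularization, Eurasian J. Math. Comput. Appl. 1 (2013), 29--40.

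\bibitem{BFH13} M. Burger, J. Flemming and B. Hofmann, Convergence rates in $\ell^1$-regularization if the sparsity assumption fails, Inverse Problems 29 (2013), 025013.

\bibitem{DDD04} I. Daubechies, M. Defrise and C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, Comm. Pure Appl. Math. 57 (2004), 1413--1457.

\bibitem{DH19} L. Ding and W. Han, $\alpha\ell_1-\beta\ell_2$ regularization for sparse recovery, Inverse Problems 35 (2019), 125009.

\bibitem{DH24} L. Ding and W. Han, $\alpha\ell_1-\beta\ell_2$ sparsity regularization for nonlinear ill-posed problems, J. Comput. Appl. Math. 450 (2024), 115987.

\bibitem{EKN89} H. W. Engl, K. Kunisch and A. Neubauer, Convergence rates for Tikhonov regularisation of non-linear ill-posed problems, Inverse Problems 5 (1989), 523--540.

\bibitem{FG18} J. Flemming and D. Gerth, Injectivity and weak$^*$-to-weak continuity suffice for convergence rates in $\ell^1$-regularization, J. Inverse Ill-Posed Probl. 26 (2018), 85--94.

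\bibitem{FHV16} J. Flemming, B. Hofmann and I. Veseli\'c, A unified approach to convergence rates for $\ell^1$-regularization and lacking sparsity, J. Inverse Ill-Posed Probl. 24 (2016), 139--148.

\bibitem{GHS11} M. Grasmair, M. Haltmeier and O. Scherzer, Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization, Comm. Pure Appl. Math. 64 (2011), 161--182.

\bibitem{HM12} B. Hofmann and P. Math\'e, Parameter choice in Banach space regularization under variational inequalities, Inverse Problems 28 (2012), 104006.

\bibitem{HS94} B. Hofmann and O. Scherzer, Factors influencing the ill-posedness of nonlinear problems, Inverse Problems 10 (1994), 1277--1297.

\bibitem{LD25} L. Li and L. Ding, $\ell_1^2-\eta\ell_2^2$ regularization for sparse recovery, arXiv:2506.11372 (2025).

\bibitem{LD26} L. Li and L. Ding, $\ell_1^2-\eta\ell_2^2$ sparsity regularization for nonlinear ill-posed problems, J. Comput. Appl. Math. 487 (2026), 117715. Statement numbers refer to arXiv:2508.16163.

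\bibitem{MH21} P. Miller and T. Hohage, Maximal spaces for approximation rates in $\ell^1$-regularization, Numer. Math. 149 (2021), 341--374.

\bibitem{RBHR26} A. Rastogi, T. A. Bubba, T. Helin and L. Ratti, Statistical inverse learning and $\ell^1$-regularization, arXiv:2607.07468 (2026).

\bibitem{YH26} L. Yu and N. Huang, Sparse recovery via $\ell_1^2-\eta\ell_2^2$ minimization, arXiv:2606.05674 (2026).

\end{thebibliography}

\end{document}
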